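\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\acc}{\mathsf{A}}
\newcommand{\hal}{\mathsf{H}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Pricing with Unreliable Signals:\\ A Short Proof of the Optimal Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sale of one item by a seller whose private signal is either the buyer's valuation or an independent sample from the prior, where only the buyer knows which. Tang, Tao, and Wang determined the Pareto frontier between consistency and robustness in this model. Their proof passes to the dual of an infinite-dimensional linear program and then minimizes jointly over dual solutions and priors.

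We give a short and constructive proof of their theorem. The frontier is attained by a closed-form mechanism that randomizes between two prices, the signal and the monopoly price, and charges an entry fee of mean zero. Its revenue guarantee follows by completing one square, and the matching impossibility follows by integrating one exact derivative. The proof covers every prior, including those with atoms, and every consistency level. It also shows that the worst-case revenue loss can be multiplied by the probability of a sale at the monopoly price.
\end{abstract}

\section{Introduction}

A seller who knows only the distribution of a single buyer's valuation can do no better than to post the monopoly price~\cite{Mye81}. A seller who also holds a correct prediction of the valuation can collect all of it. Predictions made by machine learning systems fall awkwardly between these cases, because a baseless prediction may look just like a correct one.

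Tang, Tao, and Wang~\cite{TTW26b} showed that much of the value of such a prediction survives if the seller keeps it private and the buyer knows whether it is reliable. They also found the exact worst-case tradeoff between the revenues in the two cases. Their answer is a one-line formula. The mechanism behind it, however, is in general the solution of a linear program that depends on the prior, and its guarantee is established indirectly, through the dual. This leaves a question:
\begin{quote}
Is there a mechanism that can be written down, and checked directly, at every point of the frontier?
\end{quote}
We exhibit such a mechanism and obtain an elementary proof of the whole characterization.

\subsection{The Model}

The model is that of~\cite{TTW26b}. A prior $\F$ is common knowledge, the buyer privately knows her valuation $v$, and the seller privately observes a signal $s$. There are two regimes.
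\begin{itemize}
\item In the \emph{accurate} regime, $v$ is arbitrary and $s=v$. A mechanism is \emph{$C$-consistent} if it earns at least $C\cdot v$ for every $v$.
\item In the \emph{hallucinatory} regime, $v$ and $s$ are independent draws from $\F$. A mechanism is \emph{$R$-robust} if it earns at least $R\cdot\opt(\F)$ in expectation, where $\opt(\F)$ is the revenue of the monopoly price.
\end{itemize}
The buyer knows the regime and the seller does not. Section~\ref{sec:prelim} lists the incentive constraints.

\subsection{Our Results}

Our main contribution is a new proof of the following theorem.

\begin{theorem}[Tang, Tao, and Wang~\cite{TTW26b}]\label{thm:frontier}
Let $C\in[0,1]$ and
\[
R^\star(C)\;\triangleq\;\inf_{\beta>0}\Bigl[(1+\beta)-C\,(\beta+\beta^2)\ln\bigl(1+\tfrac1\beta\bigr)\Bigr].
\]
\begin{itemize}
\item (Achievability) If $R\le R^\star(C)$, then every prior admits a $C$-consistent and $R$-robust mechanism.
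\item (Optimality) If $R>R^\star(C)$, then some prior admits no such mechanism.
\end{itemize}
\end{theorem}

We prove achievability in a sharper form. Letting $\beta\downarrow0$ shows that $R^\star(C)\le1$, so the factor below is at least $R^\star(C)$.

\begin{theorem}\label{thm:mechanism}
Let $q^*$ be the probability of a sale at a monopoly price of $\F$. For every $C\in[0,1]$, an explicit mechanism is $C$-consistent and $\bigl(1-q^*(1-R^\star(C))\bigr)$-robust.
\end{theorem}

\paragraph{Technical Overview.}
The proof has two independent steps.

\emph{Step 1: The Mechanism.} A buyer who names the signal may buy at price $Cs$. A buyer who does not try to name it pays an entry fee and faces a price equal to either $s$ or the monopoly price $p^*$. The seller would like this price to be $p^*$, but a buyer with a high accurate signal would then conceal that it is accurate. He therefore uses the price $s$ with the least probability that deters her. The fee depends on the rank of the signal and has mean zero, so it costs nothing in the hallucinatory regime. In the accurate regime it supplies deterrence at the ranks where using the price $s$ would be most costly. A quadratic identity bounds the revenue lost at each rank, whatever the value of $s$, and so there is no need to search for a worst prior.

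\emph{Step 2: The Hard Priors.} We use the priors found in~\cite{TTW26b}, whose densities are proportional to $1/v^2$ on an interval. If $U$ is the buyer's utility in the hallucinatory regime, her payment is $v^2\,(U(v)/v)'$. The revenue thus depends only on the values of $U$ at the two endpoints. Individual rationality bounds one of them and consistency bounds the other.

The original proof, which is the only earlier one we know, first reduces the problem to a one-dimensional program by convex conjugation. It then uses strong duality, four structural lemmas on the minimizing prior and dual solution, and a final optimization over two parameters. None of these steps is needed here. That route does yield something that ours does not, namely a description of the best mechanism for each fixed prior.

\paragraph{Perfect Consistency.}
For $C=1$ the fee disappears and the price is $\max(s,p^*)$. This is a variant of the guess-for-discount mechanism of~\cite{TTW26b}, whose analysis already gives the case $C=1$ of Theorem~\ref{thm:mechanism}. We present it first, in Section~\ref{sec:perfect}.

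\subsection{Related Work}

\paragraph{Pricing with Unreliable Signals.}
The closest work is~\cite{TTW26b}. Besides the model and the theorem, we take from it the guessing step with a penalty for wrong guesses, the family of hard priors, and the observation that consistency caps the buyer's utility in the hallucinatory regime. Our optimality proof is a direct form of their weak-duality argument, in which the cap is needed at a single valuation. The new ingredients are the two-price rule with a rank-dependent fee and its rank-by-rank analysis. Lobel, Moreira, and Mouchtaki~\cite{LMM25} treat a Bayesian model with a known probability of hallucination. Their optimal price also ignores the signal in some ranges and follows it in others.

\paragraph{Side Bets and Samples.}
Transfers that average to zero under one belief but not under another go back to Cr\'emer and McLean~\cite{CM88}, and the payment rule in the reduction of~\cite{TTW26b} also contains a centered, signal-dependent term. Payments that depend on a hidden sample are studied in~\cite{FHL21,TTW26a}. Analyzing a sampled price through its uniformly distributed quantile is familiar from Dhangwatnotai, Roughgarden, and Yan~\cite{DRY15}. The envelope formula in Step~2 is Myerson's~\cite{Mye81}.

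\paragraph{Auctions with Predictions.}
The notions of consistency and robustness come from Lykouris and Vassilvitskii~\cite{LV21}. Exact tradeoffs for auction revenue are also known in models with adversarial valuations, given a prediction of the highest valuation~\cite{CK24} or of the monopoly price~\cite{SSPS26}.

\section{Preliminary}\label{sec:prelim}

As in~\cite{TTW26b}, valuations and signals lie in $[0,v_{\max}]$. The buyer reports a valuation $v$ and a regime $\rho\in\{\acc,\hal\}$, accurate or hallucinatory. She receives the item with probability $x(s,v,\rho)\in[0,1]$ and pays $p(s,v,\rho)\in\mathbb{R}$, both averaged over the seller's coins. All expectations of payments are required to exist and be finite. The truthful utilities in the two regimes are
\[
U_\acc(v)\triangleq v\,x(v,v,\acc)-p(v,v,\acc),\qquad
U(v)\triangleq\E_{s\sim\F}\bigl[v\,x(s,v,\hal)-p(s,v,\hal)\bigr].
\]
Individual rationality (IR) requires $U_\acc\ge0$ and $U\ge0$. Incentive compatibility (IC) requires, for all $v$, $v'$ and $\rho$,
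\begin{align}
U_\acc(v)&\ge v\,x(v,v',\rho)-p(v,v',\rho),\label{eq:icA}\\
U(v)&\ge\E_{s\sim\F}\bigl[v\,x(s,v',\rho)-p(s,v',\rho)\bigr].\label{eq:icH}
\end{align}
By a mechanism we always mean one that is IC and IR. It is $C$-consistent if $p(v,v,\acc)\ge Cv$ for all $v$, and $R$-robust if its \emph{hallucinatory revenue} $\E_{s,v\sim\F}[p(s,v,\hal)]$ is at least $R\cdot\opt(\F)$.

The program in~\cite{TTW26b} omits the constraints with $\rho=\acc$, since penalties enforce them. Our mechanisms satisfy these constraints and our optimality proof does not use them, so the results hold under either convention.

\paragraph{Notation.}
Let $V\sim\F$, and let $r(t)\triangleq t\cdot\P[V\ge t]$ be the revenue of price $t$. Being upper semicontinuous, $r$ has a maximizer $p^*$. We write $q^*\triangleq\P[V\ge p^*]$ and $\opt\triangleq\opt(\F)=p^*q^*$. If $\F$ is a point mass, posting the price $s$ gives $C=R=1$. We exclude this case from now on, and so $p^*,q^*>0$. We also put
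\begin{equation}\label{eq:mu}
\mu_\beta\triangleq(1+\beta)\ln\bigl(1+\tfrac1\beta\bigr)=1+\int_0^1\frac{1-q}{q+\beta}\dd q,
\qquad\text{so that}\qquad
R^\star(C)=\inf_{\beta>0}\bigl[1+\beta-C\beta\mu_\beta\bigr].
\end{equation}

\paragraph{Ranks.}
The \emph{rank} of a signal $s\ge p^*$ is a number $q$ drawn uniformly from the interval
\[
\bigl[\,\P[V>s]/q^*,\ \P[V\ge s]/q^*\,\bigr]\subseteq[0,1],
\]
which is a single point unless $s$ is an atom. If $s\sim\F$, then conditioned on $s\ge p^*$ the rank is uniform on $[0,1]$. Indeed, one can sample such an $s$ by applying the inverse of its conditional survival function to a uniform $q$, and the values of $q$ that produce a given $s$ form the interval above, up to endpoints. Since $\P[V\ge s]\ge q\,q^*$, we always have
\begin{equation}\label{eq:rank}
r(s)\ \ge\ q\cdot\frac{s}{p^*}\cdot\opt .
\end{equation}

\section{Guessing Mechanisms and Perfect Consistency}\label{sec:perfect}

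All our mechanisms have the following form. Given $s$, the seller privately draws a price $t\ge0$ and a bounded entry fee $\varphi$, which may be negative. The buyer then reports.
\begin{itemize}
\item A report $(v',\acc)$ is a guess of the signal. If $v'=s$, she receives the item and pays $Cs$. Otherwise she receives nothing and pays a fine $K$.
\item After a report $(v',\hal)$ she pays $\varphi$. If $v'\ge t$, she also receives the item and pays $t$.
\end{itemize}
We set $K\triangleq m\,v_{\max}/(1-m)$, where $m\triangleq\sup_z\P[V=z]<1$.

\begin{lemma}\label{lem:guess}
Suppose that $\E[\varphi]=0$ when $s\sim\F$, and that
\begin{equation}\label{eq:deter}
\E\bigl[(s-t)^+-\varphi\ \big|\ s\bigr]\le(1-C)\,s\qquad\text{for every }s.
\end{equation}
Then the mechanism is IC, IR and $C$-consistent, and its hallucinatory revenue is $\E[r(t)]$.
\end{lemma}

\begin{proof}
\emph{Accurate-signal case.} The truthful buyer pays $Cs$ and has utility $(1-C)s\ge0$. A wrong guess gives her $-K\le0$. Reporting $\hal$ gives her at most the left side of~\eqref{eq:deter}.

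\emph{Hallucinatory-signal case.} The fee has mean zero, so the truthful buyer has utility $\E[(v-t)^+]\ge0$, and no other report $(v',\hal)$ gives more. A guess is right with probability at most $m$, so it gives at most $m\,v_{\max}-(1-m)K=0$. Finally, $v$ is independent of $t$, so the revenue is $\E[r(t)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism} for $C\in\{0,1\}$]
Apply Lemma~\ref{lem:guess} with $\varphi=0$. For $C=0$, the price $t=p^*$ satisfies~\eqref{eq:deter} and earns $\opt$.

For $C=1$, the price $t=\max(s,p^*)$ satisfies~\eqref{eq:deter}. It earns $\opt$ when $s<p^*$, and by~\eqref{eq:rank} it earns at least $q\cdot\opt$ when $s\ge p^*$. As the rank is uniform, the revenue is at least $(1-q^*/2)\,\opt$. This suffices, because~\eqref{eq:mu} gives
\[
R^\star(1)\le\lim_{\beta\to\infty}\Bigl[1-\int_0^1\frac{\beta(1-q)}{q+\beta}\dd q\Bigr]=\frac12.\qedhere
\]
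\end{proof}

\section{The Consistency--Robustness Frontier (Theorem~\ref{thm:frontier})}\label{sec:frontier}

Section~\ref{sec:mechanism} gives the price and the fee for $0<C<1$. Section~\ref{sec:hard} proves optimality for all $C\in[0,1]$.

\subsection{An Explicit Mechanism under the Consistency Constraint}\label{sec:mechanism}

Fix $C\in(0,1)$. For $\beta>0$, define two nonnegative continuous functions of the rank $q\in[0,1]$:
\[
a(q)\triangleq\frac{q\,(1-q)}{(q+\beta)^2},\qquad\qquad b(q)\triangleq\frac{\beta^2\,(1-q)}{(q+\beta)^2}.
\]
The first will set the fee, and the second will bound the lost revenue. The integral $\int_0^1a$ is continuous in $\beta$. It tends to $0$ as $\beta\to\infty$, and to $\int_0^1\frac{1-q}{q}\dd q=\infty$ as $\beta\downarrow0$. We may therefore fix $\beta$, depending only on $C$, such that
\begin{equation}\label{eq:beta}
C\int_0^1a(q)\dd q=1-C.
\end{equation}

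\paragraph{The price and the fee.}
If $s<p^*$, let $t=p^*$ and $\varphi=0$. If $s\ge p^*$, write $s=(1+u)\,p^*$, draw the rank $q$ of $s$, and let
\[
\varphi=\bigl(C\,a(q)-(1-C)\bigr)\,p^*,
\qquad
t=\begin{cases}s&\text{with probability }w,\\ p^*&\text{otherwise,}\end{cases}
\qquad
w=C\cdot\frac{(u-a(q))^+}{u}.
\]
Here $w=0$ if $u=0$. In all cases $0\le w\le C$.

\begin{proof}[Proof of Theorem~\ref{thm:mechanism} for $0<C<1$]
We apply Lemma~\ref{lem:guess}. The fee has mean zero by~\eqref{eq:beta}, since the rank is uniform. Below we write $a$ and $b$ for $a(q)$ and $b(q)$.

\medskip\noindent\emph{Accurate-signal case.}
For $s<p^*$, the left side of~\eqref{eq:deter} is zero. For $s\ge p^*$, condition also on $q$. Since $wu\ge C(u-a)$,
\[
\E\bigl[(s-t)^+-\varphi\ \big|\ s,q\bigr]
=\bigl(u-wu-Ca+1-C\bigr)\,p^*
\le(1-C)(1+u)\,p^*=(1-C)\,s .
\]
Thus~\eqref{eq:deter} holds, and it remains to bound $\E[r(t)]$.

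\medskip\noindent\emph{Hallucinatory-signal case.}
For $s<p^*$ we have $r(t)=\opt$. For $s\ge p^*$, inequality~\eqref{eq:rank} gives
\[
\E[r(t)\mid s,q]=(1-w)\,\opt+w\,r(s)\ \ge\ \bigl(1-w\,(1-q-qu)\bigr)\,\opt .
\]
We claim that $w\,(1-q-qu)\le Cb$. This is clear if $w=0$. Otherwise $u>0$ and $w=C(u-a)/u$, so the claim follows from
\begin{equation}\label{eq:square}
ub-(u-a)(1-q-qu)
=qu^2-\frac{2q(1-q)}{q+\beta}\,u+\frac{q(1-q)^2}{(q+\beta)^2}
=q\Bigl(u-\frac{1-q}{q+\beta}\Bigr)^2\ge0 .
\end{equation}
The event $s\ge p^*$ has probability $q^*$, and on it the rank is uniform. Hence
\[
\E[r(t)]\ \ge\ \Bigl(1-q^*\cdot C\int_0^1b(q)\dd q\Bigr)\,\opt .
\]
Finally, $b+\beta a=\beta\,\frac{1-q}{q+\beta}$. Integrating, and using~\eqref{eq:mu} and~\eqref{eq:beta}, we obtain
\[
C\int_0^1b(q)\dd q=C\beta(\mu_\beta-1)-\beta(1-C)=1-\bigl(1+\beta-C\beta\mu_\beta\bigr)\le1-R^\star(C).\qedhere
\]
\end{proof}

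\subsection{Worst-case Priors}\label{sec:hard}

Fix $\beta>0$ and let $h\triangleq1+1/\beta$. The model is unchanged when valuations, signals and payments are scaled by a common factor, so we may assume $v_{\max}=h$. Let $\F_\beta$ have density $(1+\beta)/v^2$ on $[1,h]$. Its mean is $\mu_\beta$. Its revenue curve is $r(t)=t$ on $[0,1]$ and $r(t)=1+\beta-\beta t$ on $[1,h]$, so $\opt(\F_\beta)=1$.

\begin{lemma}\label{lem:hard}
Let $C\in[0,1]$. Under the prior $\F_\beta$, every $C$-consistent mechanism has hallucinatory revenue at most $1+\beta-C\beta\mu_\beta$.
\end{lemma}

\begin{proof}
Consistency gives $U_\acc(s)\le(1-C)s$. An accurate buyer of valuation $s\le h$ may report $(h,\hal)$, so~\eqref{eq:icA} implies
\[
h\,x(s,h,\hal)-p(s,h,\hal)\ \le\ (h-s)\,x(s,h,\hal)+U_\acc(s)\ \le\ h-Cs .
\]
Averaging over $s\sim\F_\beta$ yields $U(h)\le h-C\mu_\beta$.

Let $X(v)\triangleq\E_s[x(s,v,\hal)]\in[0,1]$. By~\eqref{eq:icH}, $U(v')\ge U(v)+(v'-v)X(v)$ for all $v,v'$. Thus $U$ is Lipschitz and $U'=X$ almost everywhere. The expected payment of valuation $v$ is therefore $vU'(v)-U(v)=v^2\,(U(v)/v)'$ for almost every $v$. Since $U(1)\ge0$, the revenue is
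\[
(1+\beta)\int_1^h\Bigl(\frac{U(v)}{v}\Bigr)'\dd v
=\beta\,U(h)-(1+\beta)\,U(1)
\le\beta\,(h-C\mu_\beta)=1+\beta-C\beta\mu_\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Achievability follows from Theorem~\ref{thm:mechanism}. If $R>R^\star(C)$, then $R>1+\beta-C\beta\mu_\beta$ for some $\beta>0$. By Lemma~\ref{lem:hard}, no $C$-consistent mechanism for $\F_\beta$ is $R$-robust.
\end{proof}

The proof is complete. We add two remarks on which it does not depend.

\paragraph{Where the fee comes from.}
For a given rank $q\in(0,1)$ and a given $a\in(0,\frac{1-q}{q})$, the loss $C(1-a/u)^+(1-q-qu)$ is largest at $u=\sqrt{a(1-q)/q}$. Under $\F_\beta$, the signal of rank $q$ has $u=(1-q)/(q+\beta)$. Equating these two values gives our function $a$. In other words, the fee makes $\F_\beta$ the worst case at every rank simultaneously, and this is why the square in~\eqref{eq:square} vanishes on $\F_\beta$.

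\paragraph{Unbounded priors.}
Achievability extends to priors on $[0,\infty)$ that have a monopoly price, even if their mean is infinite. Only the fine changes. Choose $M\ge p^*$ with $\P[V\le M]\ge m$, and let $K=mM/(1-m)$. Since $t\le\max(s,p^*)$, a guess gives a hallucinatory buyer at most $m(v-M)\le\E[(v-t)^+]$, which is her truthful utility.

\section{Conclusion}

The frontier of Tang, Tao, and Wang is attained by a lottery between the signal and the monopoly price, together with a fair bet on the rank of the signal. The bet lets the seller analyze each rank separately, and at a single rank the problem is a quadratic inequality. Two questions remain.
\begin{itemize}
\item For $0<C<1$ the fee takes both signs, which the model permits. What is the frontier if payments must be nonnegative, or if individual rationality must hold for every realized signal?
\item Theorem~\ref{thm:mechanism} is tight for $q^*=1$, as the priors $\F_\beta$ show. What is the best guarantee for a given $q^*<1$?
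\end{itemize}

\begin{thebibliography}{TTW26b}

\bibitem[CK24]{CK24}
Ioannis Caragiannis and Georgios Kalantzis.
Randomized learning-augmented auctions with revenue guarantees.
In \emph{IJCAI}, 2024.

\bibitem[CM88]{CM88}
Jacques Cr\'emer and Richard P. McLean.
Full extraction of the surplus in Bayesian and dominant strategy auctions.
\emph{Econometrica}, 56(6):1247--1257, 1988.

\bibitem[DRY15]{DRY15}
Peerapong Dhangwatnotai, Tim Roughgarden, and Qiqi Yan.
Revenue maximization with a single sample.
\emph{Games and Economic Behavior}, 91:318--333, 2015.

\bibitem[FHL21]{FHL21}
Yiding Feng, Jason D. Hartline, and Yingkai Li.
Revelation gap for pricing from samples.
In \emph{STOC}, 2021. arXiv:2102.13496.

\bibitem[LMM25]{LMM25}
Ilan Lobel, Humberto Moreira, and Omar Mouchtaki.
Randomly wrong signals: Bayesian auction design with ML predictions.
arXiv:2502.08792, 2025.

\bibitem[LV21]{LV21}
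Thodoris Lykouris and Sergei Vassilvitskii.
Competitive caching with machine learned advice.
\emph{Journal of the ACM}, 68(4), 2021.

\bibitem[Mye81]{Mye81}
Roger B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[SSPS26]{SSPS26}
Muthu Sundar, Alec Sun, Siddharth Prasad, and Dravyansh Sharma.
Auctions with price predictions.
arXiv:2609.38554, 2026.

\bibitem[TTW26a]{TTW26a}
Zhihao Gavin Tang, Yixin Tao, and Shixin Wang.
Pricing with an informed buyer.
arXiv:2602.18038, 2026.

\bibitem[TTW26b]{TTW26b}
Zhihao Gavin Tang, Yixin Tao, and Shixin Wang.
Optimal pricing with unreliable signals.
arXiv:2604.02758, 2026.

\end{thebibliography}
\end{document}
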